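\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathcal C}
\newcommand{\Z}{\mathbb Z}

\title{Successive Coalitional Deviations Can Destroy Almost All the Optimal Welfare in Unweighted Max-$k$-Cut Games with $k\ge3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimal coloring of an unweighted Max-$k$-Cut game can be abandoned by a coalition whose members all gain, but how much welfare is at stake? In Gogoi's recent example, none is lost. We show that successive deviations can destroy almost all of it. For every $k\ge3$ and $0<\varepsilon\le1/2$, we construct a simple connected graph on which strictly profitable coalitional deviations lead from an optimal coloring to one with at most an $\varepsilon$ fraction of its welfare. The least number of deviations that achieves this on some graph is $\Theta(\log(k/\varepsilon))$. It is $(1+o(1))\log_2(k/\varepsilon)$ as $k\to\infty$, uniformly in $\varepsilon$. For a single deviation from an optimum, the worst-case fraction of welfare lost lies between $4/(9k-3)$ and $1/(2k-1)$, and equals $1/5$ for $k=3$. For sequences that start at an optimum and visit only Nash equilibria, it equals $1/k$, which matches the price of anarchy.
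\end{abstract}

\noindent\textbf{Keywords:} Max-$k$-Cut games, Coalitional deviations, Optimal colorings, Welfare loss, Improvement dynamics

\section{Introduction}

How far can profitable cooperation carry a system away from its social optimum? In the Max-$k$-Cut game, the vertices of a graph choose among $k$ colors, and each earns one unit for every neighbor of another color. One may picture transmitters that choose channels so as to avoid interference. Suppose that a planner installs the best possible assignment and then leaves the transmitters to themselves. None of them wants to switch alone. A group may still profit from switching together, and its move may create an opportunity for a second group. We show that, with three or more channels, a short chain of such moves can leave almost every pair of neighbors on the same channel.

Formally, let $G=(V,E)$ be a finite simple graph. A \emph{coloring} is a map $\sigma\colon V\to\Z_k$. An edge is \emph{monochromatic}, or a \emph{conflict}, if its ends have the same color, and is \emph{bichromatic} otherwise. The \emph{utility} $u_v(\sigma)$ counts the bichromatic edges at $v$. We write $\C(\sigma)$ and $M(\sigma)$ for the total numbers of bichromatic and monochromatic edges. The social welfare is $2\C(\sigma)$, and a coloring that maximizes it is \emph{optimal}.

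A \emph{strong deviation} changes the colors of a nonempty set of vertices so that each of them strictly gains. A \emph{strong equilibrium} is a coloring with no strong deviation, and a \emph{Nash equilibrium} is one with no strong deviation by a single vertex. We call $\sigma_0,\dots,\sigma_t$ a \emph{cascade} of length $t\ge1$ if $\sigma_0$ is optimal and each $\sigma_i$ arises from $\sigma_{i-1}$ by a strong deviation.

There are no cascades when $k=2$ \citep{gm09}. For $k\ge3$ they exist in weighted graphs \citep{gm10}, but were conjectured not to exist in unweighted ones \citep{carosi,garuglieri}. \citet{gogoi} refuted this conjecture with a deviation from one optimal coloring to another. That example redistributes welfare without reducing it.

Less is known about actual losses. A profitable unilateral move always increases welfare, and every Nash equilibrium cuts at least a $1-1/k$ fraction of the edges. The resulting bound $k/(k-1)$ on the price of anarchy is tight \citep{hoefer,kun}. \citet[Proposition~7]{carosi} showed that a strong deviation can decrease the cut of an unweighted graph when the initial coloring is unrestricted. Closest in spirit to our question is the work of \citet{balcan}, in which small perturbations of the costs drive improvement dynamics in potential games from good states to bad ones. Here the payoffs are exact and coalitions cause the damage. Table~\ref{tab:results} compares the known statements with ours.

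\begin{table}[ht]
\centering\small
\caption{Fraction of the optimal welfare lost in unweighted Max-$k$-Cut games with $k\ge3$. Except in the second row, entries describe the supremum over all graphs.}
\label{tab:results}
\begin{tabular}{@{}lll@{}}
\toprule
Outcome & Fraction lost & Reference\\
\midrule
An arbitrary Nash equilibrium & $1/k$ & \citet{hoefer}\\
Gogoi's deviation from an optimum & $0$ & \citet{gogoi}\\
\addlinespace
One deviation from an optimum, $k=3$ & $1/5$ & Theorem~\ref{thm:single}\\
One deviation from an optimum, $k\ge4$ & in $[\frac4{9k-3},\frac1{2k-1}]$ & Theorem~\ref{thm:single}\\
A cascade ending in a strong equilibrium & in $[\frac1{2k-1},\frac1k]$ & Theorem~\ref{thm:equilibria}\\
A cascade of Nash equilibria & $1/k$ & Theorem~\ref{thm:equilibria}\\
An arbitrary cascade & $1$ & Theorem~\ref{thm:collapse}\\
\bottomrule
\end{tabular}
\end{table}

Our main result is that starting at an optimum protects no positive fraction of the welfare.

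\begin{theorem}\label{thm:collapse}
For every $k\ge3$ and $\varepsilon>0$, some finite simple connected unweighted graph has a cascade $\sigma_0,\dots,\sigma_t$ with
\[
 \C(\sigma_0)\ge(1-\varepsilon)|E|
 \qquad\text{and}\qquad
 \C(\sigma_t)\le\varepsilon|E|.
\]
\end{theorem}

To measure the speed of this collapse, let $T_k(\varepsilon)$ be the least length of a cascade, on any finite simple unweighted graph, with $\C(\sigma_t)\le\varepsilon\,\C(\sigma_0)$. Define $\varphi_k\in(1,2)$ by $\sum_{i=1}^{k-1}\varphi_k^{-i}=1$. Thus $\varphi_3$ is the golden ratio, and $\varphi_k$ increases to $2$.

\begin{theorem}\label{thm:speed}
For all $k\ge3$ and $0<\varepsilon\le1/2$,
\[
 \log_2\frac k\varepsilon-3
 \le T_k(\varepsilon)\le
 \log_2k+\log_{\varphi_k}\frac1\varepsilon
 +4\log_2\log_2\frac k\varepsilon+O(1),
\]
with an absolute implied constant. In particular, $T_k(\varepsilon)=(1+o(1))\log_2(k/\varepsilon)$ as $k\to\infty$, uniformly in $\varepsilon$.
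\end{theorem}

A single deviation does much less harm. Let $L_k$ be the supremum of $1-\C(\sigma_1)/\C(\sigma_0)$ over cascades of length one on finite simple unweighted graphs.

\begin{theorem}\label{thm:single}
For every $k\ge3$,
\[
 \frac4{9k-3}\le L_k\le\frac1{2k-1}.
\]
Moreover, $L_3=1/5$.
\end{theorem}

The final coloring in Theorem~\ref{thm:collapse} is far from equilibrium when $\varepsilon$ is small. Part of the loss persists under stability requirements.

\begin{theorem}\label{thm:equilibria}
Let $k\ge3$ and $\varepsilon>0$. Each of the following occurs on some finite simple connected unweighted graph.
\begin{enumerate}
\item[(i)] A cascade consists entirely of Nash equilibria, and $\C(\sigma_t)\le(1-\frac1k+\varepsilon)\,\C(\sigma_0)$.
\item[(ii)] A cascade ends in a strong equilibrium, and $\C(\sigma_t)\le(1-\frac1{2k-1}+\varepsilon)\,\C(\sigma_0)$.
\end{enumerate}
\end{theorem}

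Part (i) is best possible, by the bound on Nash equilibria quoted above. In part (ii) the loss is permanent, since no further strong deviation is available.

Section~\ref{sec:construction} gives the constructions for Theorems~\ref{thm:collapse} and~\ref{thm:equilibria} and for the upper bound in Theorem~\ref{thm:speed}. Gogoi's example enters as a device for breaking ties. Section~\ref{sec:limits} bounds the loss caused by each deviation, which completes Theorem~\ref{thm:speed}, and then proves Theorem~\ref{thm:single}.

\section{An optimal coloring whose welfare collapses}
\label{sec:construction}

Fix $k\ge3$. We first show that we may use edge weights, and may allow players to move without gaining. We then build three components. An \emph{amplifier} converts the few conflicts of an optimum into a gain for every vertex. A \emph{spider} enlarges this gain until it pays for an arbitrary change of color. A \emph{collector} merges the bichromatic edges that the spiders leave behind.

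\subsection{Removing weights and ties}

A \emph{weighted graph} has positive rational edge weights $w_e$ and no loops. Utilities, degrees $d(v)$, $\C$ and $M$ are then measured by weight, and $W$ denotes the total weight. Parallel edges are merged by adding their weights. We often use the following observation: if a graph is a sum of weighted subgraphs, then a coloring that is optimal on each summand is optimal on the whole. In particular, adding bichromatic edges preserves optimality.

A \emph{step} is a passage from one coloring to another. The \emph{shift} of a vertex is its new color minus its old color, and the vertex \emph{moves} if its shift is nonzero. A step is \emph{admissible} if no moving vertex loses utility, and \emph{strict} if every moving vertex gains. A \emph{run} of length $t$ is a sequence $\sigma_0,\dots,\sigma_t$ whose steps are admissible. The \emph{trajectory} of $v$ is $(\sigma_0(v),\dots,\sigma_t(v))$.

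Replacing vertices by sets and weights by edge densities is a standard way to remove weights approximately; see \citet{cst}. We need a version that preserves optimality exactly.

\begin{lemma}[Removing weights]\label{lem:weights}
Let $G$ be a connected weighted graph with at least one edge. There are a simple connected unweighted graph $G'$, a map $\pi\colon V(G')\to V(G)$ with fibers of equal size, and $N>0$ with the following properties.
\begin{enumerate}
\item[(a)] Each vertex of $\pi^{-1}(u)$ has $Nw_{uv}$ neighbors in $\pi^{-1}(v)$ if $uv\in E(G)$, and none otherwise.
\item[(b)] If $\sigma$ is optimal on $G$, then $\sigma\circ\pi$ is optimal on $G'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Scale the weights to be integers at least $2$, and take an integer $q$ exceeding all of them. The vertex set of $G'$ is $V\times\Z_q^E$, and $\pi$ is the first projection. For each $e=uv\in E$, join $(u,\xi)$ to $(v,\zeta)$ when $\xi_e+\zeta_e\in\{1,\dots,w_e\}$ in $\Z_q$. Then (a) holds, and exactly $w_eq^{2|E|-1}$ edges lie over $e$. The sums $1$ and $2$ already connect the union of the two fibers, so $G'$ is connected.

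Choose random vectors $(\xi^v)_{v\in V}$ as follows, independently for each coordinate $e=uv$. The pair $(\xi^u_e,\xi^v_e)$ is uniform among the pairs with sum in $\{1,\dots,w_e\}$. The entries $\xi^x_e$ with $x\notin e$ are independent and uniform. Every single entry is then uniform. An edge $f\ne e$ contains at most one of $u,v$, so $\xi^u_f$ and $\xi^v_f$ are independent. Hence $(u,\xi^u)(v,\xi^v)$ is a uniformly random edge over $e$.

For any coloring $\rho$ of $G'$, the coloring $v\mapsto\rho(v,\xi^v)$ of $G$ therefore has expected cut value $\C(\rho)/q^{2|E|-1}$. If $\sigma$ is optimal, this gives $\C(\rho)\le q^{2|E|-1}\C(\sigma)=\C(\sigma\circ\pi)$.
\end{proof}

Thus passing to $G'$ preserves cascades, Nash equilibria, and the fraction of the total weight that each coloring cuts.

To remove ties we use \citet[Theorem~2]{gogoi}: for every $k\ge3$, some finite simple connected graph has an optimal coloring $\sigma^*$ and a strong deviation from it to a coloring $\tau^*$. We call this graph the \emph{seed}. The weighted example of \citet{gm10} would also serve. Call a run \emph{saturated} if its first step is strict and every sequence in $\Z_k^{t+1}$ is the trajectory of some vertex.

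\begin{lemma}[Removing ties]\label{lem:ties}
Let $\sigma_0,\dots,\sigma_t$ be a run on a weighted graph, with $t\ge1$ and $\sigma_0$ optimal.
\begin{enumerate}
\item[(a)] By adding vertices, and edges of arbitrarily small total weight, one can extend it to a saturated run on a connected graph that still starts at an optimum.
\item[(b)] If the run is saturated, one can make it a cascade by adding edges of arbitrarily small total weight, all bichromatic under both $\sigma_0$ and $\sigma_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Add an isolated vertex with each possible trajectory. Connect the components by light paths of length two. At every time, give each new middle vertex a color different from those of its two neighbors. The new edges are always bichromatic, so we still have a run from an optimum.

For each vertex $v$ that now moves in step $1$, take a light copy of the seed and identify one member of its deviating coalition with $v$. Permute the colors of the copy so that $\sigma^*(v)=\sigma_0(v)$ and $\tau^*(v)=\sigma_1(v)$. Color it by $\sigma^*$ at time $0$, and by $\tau^*+\sigma_i(v)-\sigma_1(v)$ at each time $i\ge1$. The initial coloring remains optimal, and step $1$ becomes strict. The copies cause no change of utility in later steps.

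(b) For $2\le i\le t$, let $J_i$ be the graph joining two vertices if their colors differ at time $0$, agree at time $i-1$, and differ at all times $i,\dots,t$. Since every trajectory occurs, every vertex has a neighbor in $J_i$. So every vertex gains at least $1$ on $J_i$ in step $i$, and its utility on $J_i$ is constant afterwards.

Add each $J_i$ with edge weight $\eta^i$, for a small rational $\eta>0$. A vertex moving in step $i\ge2$ now gains at least
\[
 \eta^i-|V|\sum_{r>i}\eta^r>0.
\]
Step $1$ remains strict if $\eta$ is small enough, and $\sigma_0$ remains optimal. By saturation, some vertex moves in every step.
\end{proof}

Together, the two lemmas turn any run from an optimum of a weighted graph into a cascade of the same length on a simple connected unweighted graph. The fractions $\C(\sigma_i)/W$ change by an arbitrarily small amount.

\subsection{Construction of the three components}

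We begin with a way to store a gain for later use.

\begin{lemma}[Attaching a tree]\label{lem:attach}
Suppose that, in some step of a run, a vertex $v$ moves and gains at least $w$. Let $T$ be a rooted weighted tree with a coloring $\rho$ whose only conflict is an edge of weight $w$ at the root. Attach $T$ by identifying its root with $v$. Then the run extends so that $T$ has no conflict at the start, and is colored by $\rho$ plus a constant at the end. The gains of the original vertices other than $v$ are unchanged.
\end{lemma}

\begin{proof}
Let $vx$ be the conflict of $\rho$, let $T_x$ be the subtree rooted at $x$, and let $\delta\ne0$ be the shift of $v$ in the given step. At time $i$, color $T$ by $\rho+\sigma_i(v)-\rho(v)$. At all times before the given step, add a further $\delta$ on $T_x$. The only change on $T$ is that $vx$ becomes monochromatic in that step. The vertex $v$ can afford this loss, and $x$ does not move.
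\end{proof}

\begin{lemma}[The amplifier]\label{lem:amplifier}
Let $n=\lceil\log_2k\rceil$. There are a weighted graph $H$, a run of length $n+9$ on $H$ from an optimal coloring $\sigma_0$, and positive integers $g(v)$ such that
\[
 M(\sigma_0)\le\sum_vg(v),\qquad d(v)\le9n\,g(v)\quad\text{for all }v,
\]
and every vertex $v$ moves and gains at least $g(v)$ in some step.
\end{lemma}

\begin{proof}
\emph{The ring.} On the vertex set $\Z_{3k}$, join every two nonconsecutive vertices by an edge of weight $4$. For $a\in\Z_k$, put
\begin{equation}\label{eq:ring}
\begin{gathered}
 \alpha(3a-1)=\alpha(3a)=\alpha(3a+1)=a,\\
 \beta(3a)=a,\qquad\beta(3a+1)=\beta(3a+2)=a+2.
\end{gathered}
\end{equation}
A multiple of $3$ lies on no conflict under $\alpha$ and on two under $\beta$. Every other vertex lies on exactly one conflict under each coloring. The ring has no independent set of size three, so any $h$ vertices induce at most two components and span at least $h-2$ edges. Every coloring thus has at least $3k-2k=k$ conflicts. Hence $\alpha$ is optimal, with $M(\alpha)=4k$.

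Put $\alpha_i(x)=\alpha(x-i)+i$ and $\beta_i(x)=\beta(x-i)+i$. The first six steps are
\[
 \alpha_0\to\beta_0\to\alpha_1\to\beta_1\to\alpha_2\to\beta_2\to\alpha_3.
\]
In $\alpha_i\to\beta_i$, only the vertices $x\equiv i\pmod 3$ lose, and they do not move. In $\beta_i\to\alpha_{i+1}$, nobody loses, and those same vertices shift by $1$ and gain $4$. So this is a run in which every ring vertex at some point moves and gains $4$.

\medskip\noindent
\emph{The trees.} Let $T$ have vertices $0,\dots,2^{n+1}-1$ and root $0$. For $0\le i\le n$, \emph{generation $i$} consists of the vertices $y$ with $2^i\le y<2^{i+1}$. Such a vertex is joined to its parent $y-2^i$, with weight $4$ if $i<n$ and weight $3$ if $i=n$. For $i=1,\dots,n$, the $i$th \emph{tree step} has the following shifts:
\begin{itemize}
\item vertices below $2^{i-1}$ shift by $1$;
\item generation $i-1$ shifts by $-1$;
\item generation $i$ does not move;
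\item every later vertex shifts as its parent does.
\end{itemize}
Before these steps, give vertex $1$ the color of the root. Give each vertex of generation $i\ge1$ the color of its parent plus the shift that the parent will make in tree step $i$. The only conflict is then $\{0,1\}$. By Lemma~\ref{lem:attach}, we can attach a copy of $T$ at every ring vertex so that each copy is in this state after the first six steps.

Perform the tree steps in all copies simultaneously. All roots shift by $1$, so the ring edges are unaffected. The edges from generation $i$ to its parents are monochromatic after exactly $i$ tree steps and bichromatic at the other stages; here we use $1\ne-1$ in $\Z_k$. In tree step $i$, each vertex below $2^i$ therefore exchanges a conflict of weight $4$ for one of weight $4$, or of weight $3$ when $i=n$. Only generation $i$ loses, and it does not move. So the tree steps are admissible. In the last one, every vertex below $2^n$ moves and gains $1$.

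\medskip\noindent
\emph{The connectors.} For each vertex $y$ of generation $n$ in the tree rooted at $v$, add a vertex $y'$, joined to $y$ with weight $2$ and to $v$ with weight $1$. At all times so far, color $y'$ differently from both of its neighbors. Append three steps.
\begin{enumerate}
\item Each such $y$ takes the color of $y'$, and gains $3-2=1$.
\item Each $y'$ takes the color of its root, and gains $2-1=1$.
\item All vertices other than the connectors shift by $1$, and each connector takes a color different from the new colors of its neighbors. Nobody loses, and each root gains $2^n$.
\end{enumerate}

The run has length $6+n+3$. All edges outside the ring are initially bichromatic, so it starts at an optimum. Put $g=2^n$ on the ring and $g=1$ elsewhere; then $\sum_vg(v)\ge4k$. A ring vertex has degree at most $12k+4(n+1)+2^n\le17\cdot2^n$. Every other vertex has degree at most $4(n+1)$. Since $n\ge2$, the degree bound follows.
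\end{proof}

\paragraph{The spider.}
Let $D=2^j$. The spider consists of a root $r$ and $2D$ paths $r,x,y$, called \emph{legs}, with unit weights. The \emph{state} of a leg under a coloring $\rho$ is $(\rho(x)-\rho(r),\,\rho(y)-\rho(r))$. We use four states:
\[
\begin{array}{c|cc}
 \text{State}&rx&xy\\ \hline
 F=(1,3)&\text{bichromatic}&\text{bichromatic}\\
 P=(0,2)&\text{monochromatic}&\text{bichromatic}\\
 Q=(1,1)&\text{bichromatic}&\text{monochromatic}\\
 Z=(0,0)&\text{monochromatic}&\text{monochromatic}
\end{array}
\]
The following three operations are admissible steps. Legs that are not mentioned shift with the root and keep their states.
\begin{itemize}
\item \emph{Reload.} The root does not move, and some legs pass from $Q$ to $P$. In each such leg, $x$ breaks even and $y$ gains.
\item \emph{Turn.} The root shifts by $1$. Choose disjoint pairs of legs, with the first leg of each pair in state $P$ and the second in state $F$ or $Q$. In the first leg, $x$ takes the color of $y$, which does not move. The second leg does not move. The effect is
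\[
 (P,F)\to(Q,P)\qquad\text{or}\qquad(P,Q)\to(Q,Z).
\]
The root gains one edge and loses one edge per pair, and each moving $x$ breaks even.
\item \emph{Release.} The root takes any prescribed color, and $D$ legs pass from $P$ to $F$. No edge becomes monochromatic, and the root gains $D$.
\end{itemize}

\begin{lemma}[The spider]\label{lem:spider}
Start with one leg in state $P$ and all others in state $F$. There is a sequence of $4j+5$ operations, exactly one of them a release, that ends with one leg in state $Q$ and all others in state $Z$.
\end{lemma}

\begin{proof}
A turn on pairs $(P,F)$ followed by a reload doubles the number of $P$-legs. After $2(j+1)$ operations, all legs are in state $P$. A release now leaves $D$ legs in each of the states $P$ and $F$. One turn leaves $D$ in each of $Q$ and $P$, and a second leaves $D$ in each of $Q$ and $Z$. Finally, reloading half of the $Q$-legs and turning on pairs $(P,Q)$ halves the number of $Q$-legs. Doing this $j$ times takes $2j$ more operations.
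\end{proof}

\paragraph{The collector.}
For a tree $B$, let $B^*$ be obtained by attaching a new leaf $x^*$ to every vertex $x$. All weights are one.

\begin{lemma}[The collector]\label{lem:collector}
For every integer $m\ge0$, there are a tree $B$ with at least $\varphi_k^m$ vertices and maximum degree at most $m$, and a run of length $m$ on $B^*$, with the following properties. Initially every $x\in V(B)$ has color $0$ and every $x^*$ has a nonzero color. At the end, exactly one edge is bichromatic.
\end{lemma}

\begin{proof}
For $a\in\{1,\dots,k-1\}$, we construct a rooted tree $B(m,a)$ of maximum degree at most $m$ and a run with the stated initial and final properties. We require in addition that the root has color $i$ at each time $i$, and that the final bichromatic edge joins the root to a vertex of color $m+a$. Deleting that edge splits $B(m,a)^*$ into the \emph{near side}, which contains the root, and the \emph{far side}. At time $m$, each side has a single color.

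Let $B(0,a)$ be one vertex, whose leaf has color $a$. For $a\le k-2$, form $B(m+1,a)$ by joining the root $u$ of $B(m,1)$ to the root $v$ of $B(m,a+1)$, and take $u$ as the new root. Perform the two runs simultaneously. The edge $uv$ stays monochromatic throughout. In step $m+1$, each near side takes the color of its far side, and the far sides do not move. Each of $u,v$ loses its bichromatic edge and gains $uv$, since their new colors are $m+1$ and $m+1+a$. No other moving vertex is affected, so the step is admissible.

For $a=k-1$, put $B(m+1,a)=B(m,1)$ and let the two sides exchange colors in step $m+1$. No utility changes, and the far side receives color $m\equiv m+1+a\pmod k$.

Let $f(m,a)=|V(B(m,a))|$ and $f(m,k)=0$. Then $f(m+1,a)=f(m,1)+f(m,a+1)$. The numbers $\theta_a=\sum_{i=1}^{k-a}\varphi_k^{-i}$ satisfy $\theta_a\le\theta_1=1$, $\theta_k=0$, and $\varphi_k\theta_a=\theta_1+\theta_{a+1}$. By induction, $f(m,a)\ge\theta_a\varphi_k^m$. Take $B=B(m,1)$.
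\end{proof}

\subsection{A destructive sequence of deviations}

\begin{proposition}\label{prop:run}
Let $n=\lceil\log_2k\rceil$, and let $m,j\ge0$ be integers with $2^j\ge9n+m$. Some weighted graph with at least one edge has a run of length $t=n+m+4j+15$ from an optimal coloring $\sigma_0$ such that
\[
 M(\sigma_0)\le2^{-j-2}\,\C(\sigma_0),
 \qquad
 \C(\sigma_t)\le2^{-j-2}\varphi_k^{-m}\,\C(\sigma_0).
\]
\end{proposition}

\begin{proof}
Take $H$ and $g$ from Lemma~\ref{lem:amplifier}, take $B$ from Lemma~\ref{lem:collector}, and put $D=2^j$. Let $K$ have vertex set $V(H)\times V(B)$. It contains a copy of $H$ for each $x\in V(B)$, and a copy of $B$ with all weights $g(v)$ for each $v\in V(H)$. Thus
\begin{equation}\label{eq:degree}
 d_K(v,x)\le(9n+m)g(v)\le Dg(v).
\end{equation}
Our graph is $K$ together with a spider at each $(v,x)$, whose edges have weight $g(v)$. The run has three phases.

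\medskip\noindent
\emph{Amplifying ($n+9$ steps).} Let $\gamma\colon V(B)\to\{0,1\}$ be a proper coloring. Give $(v,x)$ the color of $v$ in the amplifier run plus $\gamma(x)$. The copies of $B$ have no conflicts, so $(v,x)$ has the same shifts and gains as $v$. By Lemma~\ref{lem:attach}, this run extends to the spiders so that each starts without conflicts and ends in the initial state of Lemma~\ref{lem:spider}. The initial coloring is optimal on every copy of $H$ and cuts all other edges, so it is optimal.

\medskip\noindent
\emph{Collapsing $K$ ($4j+5$ steps).} Apply Lemma~\ref{lem:spider} to all spiders simultaneously. In a reload or a turn, all roots have the same shift, so the edges of $K$ are unaffected. In the release, give all roots the same color. The root $(v,x)$ gains $Dg(v)$ on its spider, which by \eqref{eq:degree} covers any loss on $K$. So every step is admissible. At the end, the only bichromatic edges join the roots to their $Q$-legs.

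\medskip\noindent
\emph{Collecting ($m+1$ steps).} First give $K$ and all $Z$-legs color $0$, and give the $Q$-leg at $(v,x)$ the initial color of $x^*$ in the collector run. No utility changes. Then perform the collector run: $(v,x)$ and its $Z$-legs follow $x$, while the two non-root vertices of its $Q$-leg follow $x^*$. Each copy of $H$ stays monochromatic. The gains of $(v,x)$ and of its neighbor on the $Q$-leg are $g(v)$ times those of $x$ and $x^*$, respectively. All other utilities are constant. So these steps are admissible too.

\medskip
Write $\bar g=\sum_vg(v)$ and $b=|V(B)|\ge\varphi_k^m$. The final cut value is $\bar g$. Initially, the conflicts have weight at most $b\bar g$, while the spiders alone contribute $4Db\bar g$ to the cut. Both inequalities follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collapse} and of the upper bound in Theorem~\ref{thm:speed}]
For Theorem~\ref{thm:collapse}, apply Proposition~\ref{prop:run} with $m=0$ and $2^j\ge\max\{9n,1/\varepsilon\}$. For Theorem~\ref{thm:speed}, take
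\[
 m=\lceil\log_{\varphi_k}(1/\varepsilon)\rceil,
 \qquad
 j=\lceil\log_2(9n+m)\rceil\le\log_2\log_2(k/\varepsilon)+O(1).
\]
In each case the run satisfies the required inequalities with $\varepsilon/4$ in place of $\varepsilon$. Lemmas~\ref{lem:ties} and~\ref{lem:weights} turn it into the desired cascade.
\end{proof}

\begin{remark}
The graphs obtained in this way are very large, and so are the coalitions. The construction economizes only on the number of deviations. It does not require the coalitions to be minimal or their members to play best responses.
\end{remark}

\subsection{Losses that persist in equilibrium}

\begin{proof}[Proof of Theorem~\ref{thm:equilibria}]
Fix a small $\eta>0$. Proposition~\ref{prop:run} and Lemma~\ref{lem:ties} give a saturated cascade of length $t\ge2$ on a connected weighted graph $G$, with $\C(\sigma_0)\ge(1-\eta)W$ and $\C(\sigma_t)\le\eta W$. Below, $d$ and $W$ always refer to $G$.

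(i) Take copies of $G$ indexed by $a\in\Z_k$, and color $(v,a)$ by $\sigma_i(v)+a$ at time $i$. Join the $k$ copies of each vertex $v$ pairwise, with weight $d(v)$. The new edges are always bichromatic, so we still have a cascade. At every time, $(v,a)$ has conflicts of weight at most $d(v)$, and any other color would give it conflicts of weight at least $d(v)$. Thus every coloring in the cascade is a Nash equilibrium. The new edges have total weight $k(k-1)W$, so the ratio of the final cut to the initial cut is at most $(k-1+\eta)/(k-\eta)$. Now apply Lemma~\ref{lem:weights}.

(ii) We freeze the final coloring with pendant vertices, in the manner of the inefficient strong equilibria of \citet{gm09,gm10}. For each $v$ and each nonzero $a\in\Z_k$, attach a leaf to $v$ with weight $d(v)$. At times $0$ and $1$, give it one fixed color outside $\{\sigma_0(v),\sigma_1(v)\}$. At each time $i\ge2$, give it color $\sigma_i(v)+a$. The new edges are always bichromatic, and the leaves do not move in step $1$. We therefore have a saturated run from an optimum. Apply Lemma~\ref{lem:ties}(b) and then Lemma~\ref{lem:weights}.

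In the final coloring, the vertices lying over the leaves have no conflicts, so they cannot take part in a strong deviation. A vertex over $v\in V(G)$ has at most $Nd(v)$ conflicts. In each other color, it has $Nd(v)$ neighbors lying over leaves. So it cannot gain by moving either, and the final coloring is a strong equilibrium. The leaf edges have total weight $2(k-1)W$. Up to an arbitrarily small error, the ratio of the final cut to the initial cut is at most $(2k-2+\eta)/(2k-1-\eta)$.
\end{proof}

\section{Limits on the welfare loss}
\label{sec:limits}

We now show that the collapse cannot be much faster. For $S\subseteq V$, let $M_S(\rho)$ count the conflicts with both ends in $S$. Suppose that a coalition $S$ strongly deviates from $\sigma$ to $\tau$. Its total utility counts internal edges twice and boundary edges once. This gives the deviation identity of \citet[Lemma~7]{gogoi}, which also underlies \citet[Lemma~1]{garuglieri}:
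\begin{equation}\label{eq:identity}
 \C(\sigma)-\C(\tau)
 =M_S(\sigma)-M_S(\tau)-\sum_{v\in S}\bigl(u_v(\tau)-u_v(\sigma)\bigr)
 <M_S(\sigma)-M_S(\tau).
\end{equation}

\subsection{The speed of a cascade}

\begin{lemma}\label{lem:factor}
Every strong deviation from a coloring $\sigma$ to $\tau$ satisfies $M(\tau)<2M(\sigma)$ and $\C(\tau)>\C(\sigma)/2$.
\end{lemma}

\begin{proof}
The right side of \eqref{eq:identity} is at most the number of edges that are monochromatic under $\sigma$ and bichromatic under $\tau$. Hence $M(\tau)-M(\sigma)=\C(\sigma)-\C(\tau)<\min\{M(\sigma),\C(\tau)\}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:speed}]
Consider a cascade with $\C(\sigma_t)\le\varepsilon\,\C(\sigma_0)$, and put $x_i=M(\sigma_i)/|E|$. Comparison with a uniformly random coloring gives $x_0\le1/k\le1/3$. Also $x_t\ge1-\varepsilon\ge1/2$. Let $i$ be the first index with $x_i\ge1/3$. Lemma~\ref{lem:factor} gives
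\[
 x_i\le\tfrac23,\qquad x_i\le2^i/k,\qquad 1-x_i\le2^{t-i}\varepsilon.
\]
Therefore $2^t\varepsilon/k\ge x_i(1-x_i)\ge2/9>1/8$.
\end{proof}

The base $\varphi_k$ in Theorem~\ref{thm:speed} cannot be replaced by $2$ for every $k$. With three colors, the cut cannot keep halving.

\begin{proposition}[Three colors are slower]\label{prop:three}
If $k=3$, every run of length $t$ satisfies $\C(\sigma_t)\ge3^{-(t+1)/2}\,\C(\sigma_0)$. Hence $T_3(\varepsilon)\ge\log_{\sqrt3}(1/\varepsilon)-1$.
\end{proposition}

\begin{proof}
Put $\lambda=\sqrt3$. Let $y_i(v)=0$ if $v$ does not move in step $i$. Let $y_i(v)=1$ if $i\ge2$ and $v$ makes the same nonzero shift in steps $i-1$ and $i$. Otherwise let $y_i(v)=\lambda-1$. For an edge $e=uv$, let $\chi_i$ be the indicator that $e$ is bichromatic at time $i$, and put
\[
 b_i=\chi_0+\sum_{r=1}^i\lambda^r(\chi_r-\chi_{r-1})\bigl(y_r(u)+y_r(v)\bigr).
\]
The sum of $b_t$ over all edges, counted with their weights, is $\C(\sigma_0)$ plus a nonnegative combination of gains of moving vertices. It therefore suffices to prove $b_t\le\lambda^{t+1}\chi_t$ for each edge.

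Call an index $i\ge1$ \emph{double} if $\chi_i\ne\chi_{i-1}$ and both ends of $e$ move in step $i$. Their shifts are then opposite. We prove by induction the following upper bounds on $b_i/\lambda^i$, noting that $3-2\lambda<0$:
\[
\begin{array}{c|cc}
 &i\text{ double}&i\text{ not double}\\ \hline
 \chi_i=1&\lambda&1\\
 \chi_i=0&3-2\lambda&0
\end{array}
\]
They hold for $i=0$, and the induction step is immediate when $\chi_i=\chi_{i-1}$.

\emph{Suppose $e$ becomes bichromatic}, so $b_{i-1}\le0$. If only one end moves, then $b_i\le\lambda^i$. If both move and their $y_i$-values are not both $1$, then $b_i\le\lambda^{i+1}$. If both values are $1$, the ends also made opposite nonzero shifts in step $i-1$. Then $i-1$ is double, and $b_i\le(3-2\lambda)\lambda^{i-1}+2\lambda^i=\lambda^{i+1}$.

\emph{Suppose $e$ becomes monochromatic}, so $b_{i-1}\le\lambda^i$. If both ends move, then $b_i\le\lambda^i-2(\lambda-1)\lambda^i=(3-2\lambda)\lambda^i$. Assume now that only $u$ moves. If $i-1$ is double, then $u$ and $v$ left a common color with shifts $\delta$ and $-\delta$. Now $u$ shifts by $-2\delta=\delta$, so $y_i(u)=1$ and $b_i\le0$. If $i-1$ is not double, then $b_i\le\lambda^{i-1}-(\lambda-1)\lambda^i<0$.
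\end{proof}

\subsection{A single deviation from an optimal coloring}

Lemma~\ref{lem:factor} alone gives $L_k\le1/(k-1)$. To improve this, we use the deviation itself to build competitors for the optimal coloring.

\begin{proposition}\label{prop:single}
If $S$ strongly deviates from an optimal coloring $\sigma$ to $\tau$, then
\[
 \C(\sigma)-\C(\tau)<\frac{\C(\sigma)}{2k-1}.
\]
\end{proposition}

\begin{proof}
Partition $V$ into the $2k$ possibly empty sets
\[
 A_c=\{v\in S:\tau(v)=c\},\qquad R_c=\{v\notin S:\tau(v)=c\}\qquad(c\in\Z_k).
\]
Choose a pairing of these sets uniformly among those that never pair $A_c$ with $R_c$, and give each pair its own color. By symmetry, each set is paired with each of its $2k-2$ permitted partners with probability $1/(2k-2)$. The edges between permitted partners are exactly the bichromatic edges of $\tau$. The expected number of conflicts is therefore
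\[
 M_S(\tau)+M_{V\setminus S}(\sigma)+\frac{\C(\tau)}{2k-2}.
\]
By optimality, this is at least $M(\sigma)\ge M_S(\sigma)+M_{V\setminus S}(\sigma)$. Together with \eqref{eq:identity}, this gives $\C(\sigma)-\C(\tau)<\C(\tau)/(2k-2)$, which is equivalent to the claim.
\end{proof}

\begin{example}[Sharpness for three colors]\label{ex:three}
Take vertices $r_a$ and $x_{ab}$ for distinct $a,b\in\Z_3$. For each $a$, with $b,c$ the other two colors, place a clique on $\{x_{ab},x_{ac},r_b,r_c\}$. The three cliques are edge-disjoint, so there are $18$ edges. Give $r_a$ and $x_{ab}$ color $a$. Each clique has one conflict, which is unavoidable, so this coloring is optimal. Now move every $x_{ab}$ to color $b$. It exchanges its conflict with $x_{ac}$ for one with $r_b$. The step is admissible, and the cut value falls from $15$ to $12$.
\end{example}

\begin{example}[Any number of colors]\label{ex:general}
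On $\Z_{3k}$, leave consecutive vertices nonadjacent. Give weight $2$ to pairs at cyclic distance two, and weight $1$ to all remaining pairs. The total weight is $\binom{3k}2$.

Consider a set of $h$ vertices with $e_1$ pairs at distance one and $e_2$ pairs at distance two. A maximal arc of $\ell\ge2$ vertices in the set contributes $\ell-1$ to $e_1$ and at least $\ell-2$ to $e_2$. If the set is the whole cycle, then $e_1=e_2$. In either case it spans weight
\[
 \binom h2-e_1+e_2\ge\binom h2-\Bigl\lfloor\frac h2\Bigr\rfloor\ge2h-4.
\]
Summing over color classes, every coloring has $M\ge6k-4k=2k$. The coloring $\alpha$ of \eqref{eq:ring} attains this value.

Now raise from $1$ to $2$ the weights of the $2k$ pairs $\{3a+1,3a+6\}$ and $\{3a+2,3a+6\}$. They are bichromatic under $\alpha$, which therefore stays optimal, with $\C(\alpha)=\binom{3k}2$. These pairs are exactly the conflicts of $\beta$. In the step $\alpha\to\beta$, each moving vertex exchanges one conflict of weight $2$ for another. The step is admissible, and it loses the fraction $2k/\binom{3k}2=4/(9k-3)$ of the cut.
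\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Proposition~\ref{prop:single} gives the upper bound. For the lower bounds, apply Lemmas~\ref{lem:ties} and~\ref{lem:weights} to the runs of length one in Examples~\ref{ex:three} and~\ref{ex:general}.
\end{proof}

\section{Concluding remarks}

For $k\ge3$, the instability of optimal colorings can be very costly. The first coalition destroys less than a $1/(2k-1)$ fraction of the welfare, but the conflicts it creates can pay for larger deviations later. On suitable graphs, $O(\log(k/\varepsilon))$ deviations leave only an $\varepsilon$ fraction. Even when every coloring visited is a Nash equilibrium, an optimal start gives no better worst-case guarantee than an arbitrary Nash equilibrium.

Three quantitative questions remain. The first is the exact value of $L_k$ for $k\ge4$, where our bounds differ by a factor of at most $33/28$. The second is the exact exponential rate of collapse for fixed $k$. It lies between $\varphi_k$ and $2$, and for $k=3$ between $(1+\sqrt5)/2$ and $\sqrt3$. The third is how much welfare a cascade can destroy when its coalitions must be minimal or of bounded size.

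\end{document}
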